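# Confidence-Budget Matching Is Near-Optimal for Selective Sampling under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In online selective sampling, a learner predicts the labels of an i.i.d. stream and sees only the labels it asks for. The best trade-off between mistakes and queries depends on the concept class and on the distribution, and determining it in general has been an open problem. We determine it for every class of VC dimension $d$ and every distribution, up to a factor $O(d\log^2T)$ in each coordinate. One algorithm attains it without knowing the distribution, under a hard, time-varying budget. The algorithm follows the confidence-budget matching principle of Efroni, Merlis, Saha and Mannor. The same analysis shows that a pool-based active learner using $m$ points and $q$ labels to reach error $\varepsilon\ge1/m$ can be matched on a stream with $\tilde O(dm)$ points and $\tilde O(dq)$ labels. We prove that both factors of $d$ in this conversion are necessary. The upper bounds extend to adversarial label noise, with a constant-factor loss in the noise level.

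## 1. Introduction

Most of the theory of active learning concerns a learner that inspects a pool of points, buys a few labels, and is judged by its final classifier. A deployed predictor faces a different task. It must answer on every point, and it can request a label only while that point is present. Waiting for a more informative point saves labels, but mistakes accumulate in the meantime.

Hanneke and Yang (2021) began a general study of this trade-off. Their examples show that a good learner may have to pass over points whose labels it does not know. They left the optimal trade-off for a general class and distribution undetermined. The known tools lose too much here. Combining the upper and lower bounds of Dasgupta (2005), for instance, leaves a gap in the waiting time as large as the number of queries, which may be polynomial in the horizon. We address the following question:

> *Which mistake-query pairs are achievable under a given distribution, and can one rule achieve them without knowing that distribution?*

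Our answer uses *confidence-budget matching* (CBM), which Efroni et al. (2021) introduced for bandits and reinforcement learning. CBM requests feedback when a confidence width exceeds a threshold set by the budget. Since the widths of the queried rounds have a bounded sum, the budget is never exceeded.

Their analysis charges the threshold to every skipped round, which gives worst-case rates. We charge it to every *query of a competitor*. A competitor with $q$ labels gains at most $q\tau$ information from points below a threshold $\tau$. If it learns quickly, then the points above the threshold must supply information quickly, and CBM collects all of it. This gives three results.

1. **The trade-off.** Suppose some learner that knows the distribution makes $M$ mistakes with $Q$ queries. Then CBM makes $O((M+1)d\log^2T)$ mistakes with $O(Qd\log^2T)$ queries. An explicit quantity describes the curve to the same accuracy (Corollary 3 and Theorem 7).
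2. **Pools and streams.** A stream learner matches any pool learner with $\tilde O(d)$ times more points and labels (Theorem 6). This answers, for binary classification, a question of Sabato and Hess (2016) on shortening the stream when more labels are allowed.
3. **Tightness.** Both factors of $d$ in the second result are necessary. So is the factor of $d$ in the mistake ratio of the first (Section 5.3).

## 2. Preliminaries

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d\ge1$, under the usual measurability conventions. Let $P$ be a distribution on $\mathcal X$. For $g,h:\mathcal X\to[0,1]$, write
$$\Delta(g,h)=\mathbb E|g(X)-h(X)|,\qquad \mathrm{err}(g)=\mathbb E|g(X)-Y|.$$
Let $\mathcal D(\eta)$ be the set of laws of $(X,Y)\in\mathcal X\times\{0,1\}$ with $X\sim P$ and $\mathrm{err}(h^*)\le\eta$ for some $h^*\in\mathcal H$. The realizable case is $\eta=0$.

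**Online Selective Sampling.** The examples $(X_t,Y_t)$, $t\le T$, are i.i.d., and $T\ge2$. The learner sees $X_t$, predicts $Y_t$, and then may query $Y_t$. Its number of mistakes is $\mathrm{Mist}(T)$.

Our learner knows $\mathcal H$, $T$ and $\eta\in[0,1]$, but not $P$. Before round $t$ it is told a non-decreasing budget $B(t)$, which may depend on the past. It must surely make at most $B(t)$ queries in the first $t$ rounds.

Competitors may know $P$, and they meet their budgets only in expectation. For a non-decreasing function $Q$, call $(M,Q)$ *achievable at noise $\eta$* if some learner, under every law in $\mathcal D(\eta)$, makes at most $M$ expected mistakes and at most $Q(t)$ expected queries by each round $t$.

**Pools and Streams.** A pool learner receives $m$ i.i.d. points, adaptively queries at most $q$ of them, and outputs $\hat g:\mathcal X\to[0,1]$. A stream learner does the same, but can query a point only on arrival.

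Let $\varepsilon^*(m,q,\eta)$ be the infimum of all $\varepsilon$ such that some pool learner knowing $P$ has $\mathrm{err}(\hat g)\le\varepsilon$ with probability at least $3/4$ under every law in $\mathcal D(\eta)$. Non-integer $m$ and $q$ are rounded down. This quantity is non-increasing in $m$ and $q$.

**The Split Profile.** Let $\omega$ be a finitely supported distribution on pairs of hypotheses, and let $\pi$ be the law of a uniformly chosen endpoint of a pair drawn from $\omega$. Define
$$v_\omega(x)=\min_{y\in\{0,1\}}\pi\{h:h(x)=y\},\qquad 
\Psi(\varepsilon,\tau)=\inf_\omega\ \mathbb E\big[v_\omega(X)\mathbf 1\{v_\omega(X)\ge\tau\}\big].$$
The infimum is over those $\omega$ whose pairs all satisfy $\Delta(h,h')>\varepsilon$, and it is $\infty$ if there are none. Thus $\Psi$ is the rate at which points above the threshold $\tau$ supply information at scale $\varepsilon$. It is non-decreasing in $\varepsilon$ and non-increasing in $\tau$. Finally, set
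$$\Phi(\tau)=\sup_{0<\varepsilon\le1}\ \varepsilon\cdot\min\Big\{T,\frac1{\Psi(\varepsilon,\tau)}\Big\}.$$

**General Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked otherwise, and $\tilde O$ hides logarithmic factors.

## 3. Lower Bounds for Selective Sampling

We first show that a good online learner gives a good pool learner at every sample size.

**Proposition 1.** *If $(M,Q)$ is achievable at noise $\eta$, then $\varepsilon^*(m,8Q(m),\eta)\le 8M/m$ for every $m\in[T]$.*

*Proof.* Run the online learner through the pool, and abort if it asks for more than $8Q(m)$ labels. Let $g_t(x)$ be its probability of predicting $1$ on $X_t=x$, given its state after round $t-1$. Output $\frac1m\sum_{t\le m}g_t$.

Without aborting, the expected error is at most $M/m$. By Markov's inequality, the error exceeds $8M/m$ with probability at most $1/8$, and the run aborts with probability at most $1/8$. ∎

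The next lemma is the central step. It shows that a good pool learner forces the split profile to be large.

**Lemma 2.** *If $q\tau\le1/8$ and $\varepsilon\ge2(\varepsilon^*(m,q,\eta)+\eta)$, then*
$$\Psi(\varepsilon,\tau)\ge\max\Big\{\frac1{8m},\frac\eta8\Big\}.$$

*Proof.* Fix an admissible $\omega$ with endpoint law $\pi$. Let $g$ be the majority vote of $\pi$, so that $v(x):=v_\omega(x)=\pi\{h:h(x)\ne g(x)\}$. Put $S=\{x:v(x)\ge\tau\}$ and $I=\mathbb E[v(X)\mathbf 1_S(X)]$.

Since $\omega$ has finite support, there is $\varepsilon_0>\varepsilon^*(m,q,\eta)$ such that all its pairs have $\Delta>2(\varepsilon_0+\eta)$. Take a pool learner that achieves $\varepsilon_0$. In the *reference run*, answer its queries with $g$. The output of this run is within $\varepsilon_0+\eta$ of at most one endpoint of each pair. It is therefore that close to an independent $h\sim\pi$ with probability at most $1/2$.

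Assign to each $h$ a binary labeling $\tilde h$ with $\Delta(h,\tilde h)\le\eta$. When the answers come from $\tilde h$, the output is within $\varepsilon_0+\eta$ of $h$ with probability at least $3/4$. With the same pool and random seed, the two runs agree until an answer differs. Hence, for $h\sim\pi$,
$$\Pr\big(\text{the reference run queries some }x\text{ with }\tilde h(x)\ne g(x)\big)\ge\tfrac14.\tag{1}$$

First take $\tilde h=h$. The left side of (1) is at most the expected sum of $v$ over the queried points. Queried points outside $S$ contribute at most $q\tau$. All pool points in $S$ together contribute at most $mI$ in expectation. Thus $mI\ge1/8$.

Next suppose $\eta>0$, and let $a(h)=P(S\cap\{h\ne g\})$, whose $\pi$-mean is $I$. If $a(h)\le\eta$, let $\tilde h$ equal $g$ on $S$ and $h$ elsewhere. Otherwise let $\tilde h=h$. The second case has probability at most $I/\eta$. In the first case, only queries outside $S$ can distinguish $\tilde h$ from $g$. So the left side of (1) is at most $I/\eta+q\tau$, and $I\ge\eta/8$. ∎

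**Corollary 3.** *If $(M,Q)$ is achievable at noise $0$ for a constant $Q\ge1$, then*
$$M\ge\frac{\Phi(1/(64Q))-8}{128}.$$

*Proof.* Fix $\varepsilon\in(0,1]$. If $16M/\varepsilon>T$, then $\varepsilon T<16M$. Otherwise let $m=\max\{1,\lceil16M/\varepsilon\rceil\}\le T$. Proposition 1 gives $\varepsilon\ge2\varepsilon^*(m,8Q,0)$. Lemma 2 then gives
$$\varepsilon/\Psi(\varepsilon,1/(64Q))\le8m\varepsilon\le128M+8.\qquad∎$$

**Example (Split Profiles).**

- **Any class.** A pair drawn from $\omega$ disagrees at $x$ with probability at most $2v_\omega(x)$. So $\Psi(\varepsilon,\tau)\ge\varepsilon/2-\tau$ and $\Phi(\tau)\le4\max\{1,\tau T\}$. This is the familiar worst-case curve $T/Q$.
- **Singletons on $N\ge2$ equally likely points.** The uniform distribution on distinct pairs has $v_\omega\equiv1/N$. So $\Phi(\tau)\ge T/N$ for $\tau>1/N$, and the worst case is attained.

## 4. The Greedy Rule: A Polynomial Gap

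The greedy rule queries every point on which the consistent hypotheses disagree, until the budget is spent (Cohn et al., 1994). The following instance of the phenomenon found by Hanneke and Yang (2021) shows why a threshold is needed.

**Proposition 4.** *For every integer $B\ge2$ there is a realizable problem in which $(O(\log^2B),O(\log B))$ is achievable, while the greedy rule with budget $B$ makes at least $T/(64B)$ expected mistakes, however it predicts.*

*Proof.* Let $N=2^\ell\in[8B,16B)$. Take $N$ ordinary points of total mass $1-1/N$ and $\ell$ address points of total mass $1/N$, uniform within each group. Hypothesis $h_i$ labels only the $i$-th ordinary point with $1$, and writes the bits of $i$ on the address points.

Consider predicting $0$ until each address point has been queried once. This takes at most $N\ell^2$ rounds in expectation, with error at most $2/N$ per round, and it identifies the target.

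Now draw the target uniformly and run the greedy rule. While it has queried only ordinary points labeled $0$, its disagreement region has mass at least $1/2$. Address points and the target's own point have mass at most $2/N$. So it ever queries one of them with probability at most $4B/N\le1/2$. Until it does, the target is uniform over the unqueried indices, and each prediction errs with probability at least $1/(2N)$. ∎

## 5. Confidence-Budget Matching for Selective Sampling

Our basic routine tries to certify a given accuracy $r$ using $2n$ points and $b$ labels. Given $\delta\in(0,1)$, it uses an integer
$$L\ge c_0\big(d\log(2n)+\log(1/\delta)\big),$$
where $c_0$ is the universal constant from Appendix A.

**Algorithm 1: Certify$(n,b,r)$**

1. Read $n$ points without querying. Let $G\subseteq\mathcal H$ contain one hypothesis for each labeling that $\mathcal H$ induces on them, and let $\hat\Delta$ be the empirical distance.
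2. Set $E=\{(h,h')\in G^2:\hat\Delta(h,h')>r\}$. If $E$ is empty, return any member of $G$.
3. Set $w\equiv1$ on $G$, $s=0$, and $\tau=\min\{1,13L/b\}$.
4. For each of the next $n$ points $x$:
   - Let $\omega(h,h')\propto w(h)w(h')$ on $E$.
   - If $v_\omega(x)\ge\tau$, query the label, add $v_\omega(x)$ to $s$, and halve $w(h)$ for each $h$ that disagrees with the label.
   - If $s\ge13L$, return a maximizer of $w$.
5. Report failure.

Up to a constant, $\sqrt{v_\omega(x)}$ is the standard deviation of $h(x)$ under $\pi$. The query rule thus compares a confidence width with $\sqrt{13L/b}$, as CBM prescribes.

**Lemma 5.** *For every integer $b\ge0$, Certify makes at most $b$ queries. Suppose the law is in $\mathcal D(\eta)$, $n\eta\le L$ and $r\ge2L/n$. Then, with probability at least $1-3\delta$, both of the following hold.*

*(i) Any returned hypothesis has error at most $4r$.*

*(ii) If $n\Psi(r/4,\tau)\ge28L$, a hypothesis is returned.*

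*Proof.* **Budget analysis.** If $\tau=1$, nothing is queried, since $v_\omega\le1/2$. Otherwise every query adds at least $13L/b$ to $s$, so the routine stops after at most $b$ queries.

**The good event.** By Appendix A, $|G|\le2^L$, and with probability at least $1-\delta$ all pairs in $\mathcal H$ satisfy
$$\Delta\le2\hat\Delta+L/n,\qquad \hat\Delta\le2\Delta+L/n.\tag{2}$$
Condition on a first block for which (2) holds. Let $h^\circ\in G$ agree with $h^*$ on that block. Then $\mathrm{err}(h^\circ)\le\eta+L/n\le2L/n$. By (6), except with probability $\delta$, the hypothesis $h^\circ$ errs on at most $5L$ examples of the second block.

Let $Z_t$ be the increment of $s$ at the $t$-th point of the second block, and zero after the routine stops. By (7), except with probability $\delta$,
$$\sum_tZ_t\ge\frac12\sum_t\mathbb E[Z_t\mid\text{past}]-L.\tag{3}$$

**Accuracy.** Let $W=\sum_{(h,h')\in E}w(h)w(h')$. A query multiplies the weight of a pair by $2^{-j}$, where $j\in\{0,1,2\}$ counts its endpoints that disagree with the label. Whatever the label, the $\omega$-mean of $j$ is at least $2v_\omega(x)$. Since $2^{-j}\le1-3j/8$, the query multiplies $W$ by at most
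$$1-\tfrac34v_\omega(x)\le2^{-v_\omega(x)}.$$
When step 4 returns $\hat h$, we therefore have $W\le|G|^22^{-13L}\le2^{-11L}$. On the other hand, $w(\hat h)\ge w(h^\circ)\ge2^{-5L}$. So $(\hat h,h^\circ)\notin E$, which is also true when $E$ is empty. By (2),
$$\mathrm{err}(\hat h)\le\mathrm{err}(h^\circ)+2r+L/n\le4r.$$

**Termination.** By (2), every pair in $E$ has $\Delta>(r-L/n)/2\ge r/4$. Until the routine stops, each conditional mean in (3) is thus at least $\Psi(r/4,\tau)$. If it never stopped, (3) would give $s\ge14L-L=13L$, a contradiction. ∎

### 5.1. From Pools to Streams

Suppose $2N$ points are available. We use $n=\min\{N,\lfloor L/\eta\rfloor\}$, with $n=N$ when $\eta=0$. Define
$$\rho(N,b)=8\,\varepsilon^*\Big(\frac N{224L},\frac b{104L},448\eta\Big)+\frac{2L}N+3600\eta.\tag{4}$$

Every $r\ge\rho(N,b)$ meets all the conditions of Lemma 5, including that of part (ii). Indeed, $L/n\le\max\{L/N,2\eta\}$, so $r\ge2L/n$. Moreover, Lemma 2 at noise $448\eta$ gives
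$$\Psi(r/4,\tau)\ge\max\{28L/N,\,56\eta\}\ge28L/n.$$

**Theorem 6 (Streams Match Pools).** *Let $m,q$ be positive integers and let $\varepsilon\in(0,1]$. There is a stream learner, not depending on $P$, that uses*
$$O\big(L(m+1/\varepsilon)\big)\text{ points}\quad\text{and}\quad O(Lq)\text{ labels},\qquad L=O\big(d\log(2dm/\varepsilon)+\log(1/\delta)\big).$$
*Whenever $\varepsilon^*(m,q,448\eta)\le\varepsilon$, it has error $O(\varepsilon+\eta)$ with probability at least $1-3\delta$ under every law in $\mathcal D(\eta)$.*

*Proof.* Take $N=\lceil224L(m+1/\varepsilon)\rceil$, $b=104Lq$ and $r=9\varepsilon+3600\eta$. An $L$ of the stated order satisfies $L\ge c_0(d\log(2N)+\log(1/\delta))$. Since $r\ge\rho(N,b)$, Lemma 5 applies. ∎

### 5.2. Online Prediction

The online learner does not know which accuracy is attainable. It finds out by trying, since Certify remains accurate even when its termination condition fails.

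Let $K=\lfloor\log_2T\rfloor$, $\delta=T^{-2}$ and $L=\lceil c_0(d\log(2T)+2\log T)\rceil$. Then $LK=O(d\log^2T)$.

**Algorithm 2: CBM for Selective Sampling**

Predict arbitrarily in round $1$. Choose any $g_1\in\mathcal H$ and set $r_1=1$. Epoch $k\in[K]$ consists of the rounds $2^k\le t<2^{k+1}$ with $t\le T$. In epoch $k$:

1. Predict with $g_k$ throughout.
2. Set $n_k=\min\{2^{k-1},\lfloor L/\eta\rfloor\}$ and $b_k=\lfloor B(2^k)/K\rfloor$.
3. If $k<K$ and $r_k/4\ge2L/n_k$, run Certify$(n_k,b_k,r_k/4)$ on the points of the epoch.
4. If it returns $\hat h$, set $(g_{k+1},r_{k+1})=(\hat h,r_k/4)$. Otherwise keep $(g_k,r_k)$.

**Theorem 7 (The Mistake-Query Trade-Off).** *Algorithm 2 never violates the budget. For every $P$ and every law in $\mathcal D(\eta)$, it has the following guarantees.*

*(a) For any budget sequence,*
$$\mathbb E\,\mathrm{Mist}(T)\le512\sum_{t=1}^T\mathbb E\,\varepsilon^*\Big(\frac t{896L},\frac{B(\lceil t/2\rceil)}{104LK},448\eta\Big)+O(\eta T+LK).$$

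*(b) If $(M,Q)$ is achievable at noise $448\eta$ and $B(t)\ge832LK\,Q(t)$ for all $t$, then*
$$\mathbb E\,\mathrm{Mist}(T)=O\big((M+1)\,d\log^2T\big).$$

*(c) If $\eta=0$, $\tau\in(0,1]$ and $B(1)\ge K\lceil13L/\tau\rceil$, then*
$$\mathbb E\,\mathrm{Mist}(T)=O\big((\Phi(\tau)+1)\,d\log^2T\big).$$

In the realizable case, part (b) compares two learners on exactly the same problem. Part (c) with $\tau=1/(64Q)$ matches Corollary 3. For a fixed class, the optimal curve under every distribution is therefore $Q\mapsto1+\Phi(1/Q)$, up to $O(\log^2T)$ factors in each coordinate.

*Proof.* **Budget analysis.** At most $K$ calls have started by round $t$, and each uses at most $B(t)/K$ labels.

**Mistake analysis.** Each call uses fresh points. So the conclusions of Lemma 5 hold for all calls, except with probability $3K\delta$. On this event, $\mathrm{err}(g_k)\le4r_k$ for all $k$.

Let $\rho_k$ be any number such that every $r\in[\rho_k,1]$ meets the conditions of Lemma 5, including that of part (ii), in epoch $k$. Either $r_k<4\rho_k$ or the call succeeds. Hence $r_{k+1}\le r_k/4+4\rho_k$. Multiplying by $2^{k+1}$ and summing gives
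$$\sum_{k\le K}2^kr_k\le4+16\sum_{k<K}2^k\rho_k.$$
The classifier $g_k$ is fixed before epoch $k$, so $\mathbb E\,\mathrm{Mist}(T)\le1+\mathbb E\sum_k2^k\mathrm{err}(g_k)$. The bad event contributes at most $2T\cdot3K\delta\le3$. Therefore
$$\mathbb E\,\mathrm{Mist}(T)\le20+64\,\mathbb E\sum_{k<K}2^k\rho_k.\tag{5}$$

For (a), take $\rho_k=\rho(2^{k-1},b_k)$ from (4). Each of the $2^k$ rounds $t$ of epoch $k$ has $t/4\le2^{k-1}$ and $B(\lceil t/2\rceil)\le B(2^k)$. Rounding $b_k$ loses nothing, because $104L$ is an integer. Monotonicity of $\varepsilon^*$ and (5) give the claim.

For (b), put $m=\lfloor t/(896L)\rfloor$. By Proposition 1, the $t$-th summand in (a) is at most $8M/m$ when $m\ge1$. It is at most $1$ otherwise. The sum is thus at most $896L(1+8M(1+\log T))$. Flipping labels independently with probability $\min\{448\eta,1/2\}$ shows that $M\ge\eta T/2$, which absorbs the term $\eta T$.

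For (c), every call uses a threshold of at most $\tau$. Take $\rho_k=(112\Phi(\tau)+2)L/n_k$. For $r\in[\rho_k,1]$, the definition of $\Phi$ gives
$$\min\Big\{T,\frac1{\Psi(r/4,\tau)}\Big\}\le\frac{4\Phi(\tau)}r\le\frac{n_k}{28L}<T.$$
So $n_k\Psi(r/4,\tau)\ge28L$, and (5) applies with $n_k=2^{k-1}$. ∎

### 5.3. The Dependence on the Dimension

Neither factor of $d$ in Theorem 6 can be removed, even if $P$ is known and the other resource is increased polynomially.

**Theorem 8.** *Fix an integer $A\ge1$, on which implicit constants may depend. For every sufficiently large even $D$ there are two realizable problems. Each has VC dimension $O(D\log D)$ and parameters $m,q\le D^{O(1)}$ and $\varepsilon\ge1/m$ with $\varepsilon^*(m,q,0)\le\varepsilon$. Consider a stream learner that knows $P$ and reaches error $A\varepsilon$ with probability $3/4$ for every target.*

*(a) In the first problem, if it uses at most $D^Aq$ labels, it needs $\Omega(Dm/\log D)$ points.*

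*(b) In the second problem, if it uses at most $D^Am$ points, it needs $\Omega(Dq/\log^2D)$ labels.*

*Proof sketch.* In (a), each informative point reveals where to look for the next. A pool contains the whole chain, while a stream must present it in order. In (b), the target is encoded in correlations between twin points. A pool contains twins by the birthday paradox, while a stream almost never presents the twin of a queried point. Appendix B gives the full proof. ∎

The ratio between the mistakes in Theorem 7(b) is also optimal up to logarithmic factors. The construction adapts one of Golovnev et al. (2019), and the proof is in Appendix C.

**Proposition 9.** *For every $D\in[T]$ there are a class of VC dimension $O(D\log T)$ and a family of marginals, under each of which $(M,Q)=(2,1)$ is achievable at noise $0$. Any learner that is not told the marginal makes at least $D/6$ expected mistakes on one of these problems, even with an unlimited budget.*

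## 6. Related Work

**Online selective sampling (Hanneke and Yang, 2021).** This is the closest work and the source of the problem. It studies the trade-off for general VC classes and on constructed examples, and it proposes rules that skip weakly informative points. Our contribution is a guarantee against every competing learner under every marginal. Earlier stream rules include disagreement sampling (Cohn et al., 1994) and query by committee (Freund et al., 1997). Cui et al. (2026) optimize margin-based query schedules for high-dimensional Gaussian data.

**The splitting index (Dasgupta, 2005).** Measuring progress on far-apart pairs is Dasgupta's idea, and weighted pairs appear in Tosh and Dasgupta (2017). His lower bound controls the probability that a point splits well. Together with his upper bound, it turns an $(m,q)$ learner into one with $\tilde O(dq)$ labels and $\tilde O(dqm)$ points. Lemma 2 controls the truncated mean of the split, which removes the factor $q$.

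**Pools and streams (Sabato and Hess, 2016).** These authors show that exactly emulating a pool algorithm can require a stream exponential in $q$. For binary classification with an unchanged label budget, they prove a lower bound of nearly $qm$ points. They ask whether more labels or weaker emulation allow shorter streams. Theorems 6 and 8 show that the overhead then becomes $\tilde\Theta(d)$.

**Competitive active learning (Price and Zhou, 2023).** Their agnostic algorithm is competitive in label complexity when $P$ is known and any point can be queried. Our use of multiplicative weights, and of noise that moves hypotheses toward the majority, follows their approach. Answering queries by majority vote is older (Hegedüs, 1995). They control excess error, while we obtain error $O(\varepsilon+\eta)$. In return, we control the number of unlabeled points and need no knowledge of $P$.

**Budgeted learning (Efroni et al., 2021).** The time-varying budget model, the budget-dependent threshold and the argument that it enforces a hard budget come from this work. It proves worst-case regret bounds and does not consider classification or optimality under a fixed context distribution.

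## 7. Summary and Discussion

A threshold matched to the budget attains the optimal mistake-query trade-off under every distribution, up to $O(d\log^2T)$ in each coordinate. It also converts pool learners to stream learners at a cost that is optimal up to logarithms. Three questions remain.

**Finer dependence on the dimension.** Proposition 9 is consistent with a mistake bound of $\tilde O(M+d)$. Also, Theorem 8(b) shows that the extra labels are needed against pool learners, but not against online ones.

**Noise.** Our noisy guarantee needs $\eta$ as input and compares with a learner that tolerates $448\eta$. Removing either restriction would be useful.

**Computation.** Certify manipulates up to $(n+1)^d$ hypotheses. We do not claim an efficient implementation for general classes.

## References

- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
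- Cohn, D., Atlas, L., and Ladner, R. Improving generalization with active learning. *Machine Learning*, 1994.
- Cui, H., Mignacco, F., and Mori, F. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.
- Dasgupta, S. Coarse sample complexity bounds for active learning. *NeurIPS*, 2005.
- Efroni, Y., Merlis, N., Saha, A., and Mannor, S. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.
- Freund, Y., Seung, H. S., Shamir, E., and Tishby, N. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.
- Golovnev, A., Pál, D., and Szörényi, B. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.
- Hanneke, S. and Yang, L. Toward a general theory of online selective sampling: trading off mistakes and queries. *AISTATS*, 2021.
- Hegedüs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
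- Price, E. and Zhou, Y. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
- Sabato, S. and Hess, T. Interactive algorithms: from pool to stream. *COLT*, 2016.
- Tosh, C. and Dasgupta, S. Diameter-based active learning. *ICML*, 2017.

## Appendix A. Useful Existing Results

**Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $\mathcal F$ be a class of binary functions with growth function $S_{\mathcal F}$, and put $a=(\log S_{\mathcal F}(2n)+\log(8/\delta))/n$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
$$Pf-P_nf\le2\sqrt{a\,Pf},\qquad P_nf-Pf\le2\sqrt{a\,P_nf}.$$
Consequently $Pf\le2P_nf+4a$ and $P_nf\le2Pf+4a$.

Apply this to the functions $\mathbf 1\{h\ne h'\}$. Sauer's lemma gives $S_{\mathcal F}(2n)\le(2n+1)^{2d}$ and $|G|\le(n+1)^d$. A sufficiently large universal $c_0$ therefore yields (2), $|G|\le2^L$ and $\log(1/\delta)\le L$.

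**Adapted sums.** Let $Z_1,\dots,Z_n\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the following holds with probability at least $1-\delta$:
$$\sum_tZ_t\le2\sum_t\mu_t+\log(1/\delta),\tag{6}$$
$$\sum_tZ_t\ge\frac12\sum_t\mu_t-\log(1/\delta).\tag{7}$$
Indeed, by convexity the conditional means of $e^{Z_t}$ and $e^{-Z_t}$ are at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$. Markov's inequality applied to the resulting supermartingales gives both bounds.

## Appendix B. Proof of Theorem 8

### B.1. The Length of the Stream

**Construction.** Let $k=4D^{A+2}$, and let $P$ be uniform on $\mathcal X=[D]\times[k]^2$. Call the first coordinate the *level*. For $u\in[k]^D$, with $u_0=1$, the hypothesis $h_u$ equals $1$ exactly on the points
$$z_\ell=(\ell,u_{\ell-1},u_\ell),\qquad \ell\in[D].$$
The VC dimension is at most $D\log_2k$. Set $m=\lceil|\mathcal X|\log(4D)\rceil$, $q=Dk$ and $\varepsilon=1/(16Ak^2)$.

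**The pool learner.** With probability at least $3/4$, the pool contains every $z_\ell$. Given $u_{\ell-1}$, at most $k$ queries find $u_\ell$. So $\varepsilon^*(m,q,0)=0$.

**The stream learner.** Draw $u$ uniformly. Consider a learner with $b\le D^Aq=k^2/(4D)$ labels and $n\le D|\mathcal X|/24$ points. Say that level $\ell$ is *hit* when $z_\ell$ is first queried.

Fix $\ell\ge2$, and consider the run in which all queries at levels $\ell-1,\ell,\ell+1$ are answered with $0$. This run is independent of $(u_{\ell-1},u_\ell)$, and it agrees with the true run until one of these levels is hit. So level $\ell$ is hit before any of its neighbors with probability at most $b/k^2$.

By a union bound, with probability at least $3/4$ this happens for no $\ell\ge2$. In that case, from any hit level we can repeatedly move to a neighbor that was hit earlier, and we must end at level $1$. The hits therefore occur in the order $1,2,3,\dots$

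A hit above level $D/2$ then requires $z_1,\dots,z_{D/2}$ to be a subsequence of the stream. This has probability at most
$$\binom n{D/2}|\mathcal X|^{-D/2}\le(e/12)^{D/2}\le\tfrac14.$$
Thus, with probability at least $1/2$, the output equals the output $\hat g$ of the run that answers $0$ at all levels above $D/2$.

Say that $\hat g$ *names* $z_\ell$ if $z_\ell$ is the only point of its level where $\hat g>1/2$. For $\ell>D/2$, the function $\hat g$ is independent of $u_\ell$, so it names $z_\ell$ with probability at most $1/k$. Each unnamed level adds at least $1/(2Dk^2)$ to the error. Error at most $A\varepsilon$ therefore requires naming at least $3D/8$ of the last $D/2$ levels. By Markov's inequality, this has probability at most $4/(3k)$.

The learner succeeds with probability at most $1/2+4/(3k)<3/4$. Since $D|\mathcal X|/24=\Omega(Dm/\log D)$, part (a) follows. ∎

### B.2. The Number of Labels

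**Construction.** Set
$$R=2^\ell\in[20D^2,40D^2),\qquad\varepsilon=\frac1{8AR},\qquad F=D^{2A+14},\qquad m=D^{A+11}.$$
There are $R$ ordinary points $e_u$, $u\in\{0,1\}^\ell$, of total mass $1-\varepsilon$. There are also special points $(i,a,\sigma)\in[\ell]\times[F]\times\{0,1\}$ of total mass $\varepsilon$. Mass is uniform within each group. The points $(i,a,0)$ and $(i,a,1)$ are *twins*.

For each $u$, define a random labeling $\mu_u$ of the special points, independently across twin pairs:

- If $u_i=1$, the pair gets $(1,1)$ with probability $1/D$, and $(0,0)$ otherwise.
- If $u_i=0$, it gets $(1,0)$ or $(0,1)$ with probability $1/D$ each, and $(0,0)$ otherwise.

On any set without twins, the labels are i.i.d. Bernoulli$(1/D)$, whatever $u$ is.

For each $u$, draw $D^{22D}$ labelings from $\mu_u$. Extend each to the ordinary points by labeling only $e_u$ with $1$. These functions form $\mathcal H$, whose VC dimension is $O(D\log D)$. For large $D$, we can fix a draw with two properties.

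1. Call a labeling of at most $D^2$ special points a *pattern* if it involves no twins and has at most $20D$ ones. For every $u$ and every pattern, the fraction of the draws for $u$ that match it is at least $0.9$ times its Bernoulli$(1/D)$ probability.
2. If $u_i=1$, every draw for $u$ labels at least $F/(2D)$ pairs of block $i$ with $(1,1)$.

For property 1, each pattern has probability at least $D^{-20D}4^{-D}\ge D^{-21D}$. A Chernoff bound gives failure probability $\exp(-\Omega(D^D))$, and there are only $\exp(O(D^2\log D))$ choices of $u$ and pattern. For property 2, each failure has probability at most $e^{-F/(8D)}$, and there are $\exp(O(D\log D))$ cases.

**The pool learner.** Let $s=\lceil2D\log(8\ell)\rceil$. By Chernoff bounds, with probability $1-o(1)$ the first half of the pool contains at least $m\varepsilon/(16\ell)$ distinct points $(i,a,0)$ in every block $i$.

Until $s$ of their twins have appeared, each point of the second half is a new such twin with probability at least $m\varepsilon^2/(64\ell^2F)$. For large $D$, we have $m^2\varepsilon^2/(128\ell^2F)\ge D^3$. So with probability at least $7/8$, every block has $s$ twin pairs in the pool.

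The learner queries $s$ randomly chosen twin pairs in each block, and sets $\hat u_i=1$ if it sees $(1,1)$. By symmetry, the chosen pairs form a uniform subset of the block. By property 2, each bit is wrong with probability at most $(1-1/(2D))^s\le1/(8\ell)$. The learner outputs the indicator of $e_{\hat u}$, which has error at most $\varepsilon$ when $\hat u=u$. Hence $\varepsilon^*(m,q,0)\le\varepsilon$ with $q=2\ell s=O(D\log^2D)$.

**The stream learner.** Consider a learner with $D^2$ labels and $n\le D^Am\le F/(20D^2)$ points. Draw $u$ uniformly, and draw the target uniformly from the labelings for $u$.

In a reference run, answer $0$ on ordinary points and give independent Bernoulli$(1/D)$ labels to distinct special points. This run is independent of $u$. Each of the following events has probability at most $1/20$ in it.

- Two twins are queried. Each arrival is the twin of an earlier query with probability at most $D^2/F$.
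- More than $20D$ distinct queried points have label $1$. The expected number is at most $D$.
- The point $e_u$ is queried. This has probability at most $D^2/R$.
- The point $e_u$ is the only ordinary point where the output exceeds $1/2$. This has probability at most $1/R$.

With probability at least $0.8$, none of them occurs. The output then has error at least $(1-\varepsilon)/(2R)>A\varepsilon$ against every hypothesis for $u$.

Fix $u$, the stream and the learner's seed. By property 1, every answer sequence that avoids the four events has true probability at least $0.9$ times its reference probability. So the learner fails with probability at least $0.72$. It therefore needs more than $D^2=\Omega(Dq/\log^2D)$ labels, which proves (b). ∎

## Appendix C. Proof of Proposition 9

Let $N=100T^D$ and $\mathcal X=\{0,1\}^N$. Let $\mathcal H$ consist of the $N$ coordinate functions, so its VC dimension is $O(D\log T)$. Under $P_i$, the coordinates are independent. Coordinate $i$ is Bernoulli$(1/2)$ and the others are Bernoulli$(1/T)$.

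**Known marginal.** Predict $0$ through the first round with $x_i=1$, and query that point. If its label is $1$, predict $x_i$ from then on. Otherwise keep predicting $0$.

If the target is coordinate $i$, this makes at most one mistake. For any other target, always predicting $0$ costs one expected mistake, and the learner switches with probability at most $1/T$. So $(2,1)$ is achievable.

**Unknown marginal.** Draw $i$ uniformly, use $P_i$, and let the target be coordinate $i$. Fix $t\le D$, and reveal $X_1,\dots,X_t$ together with $y=(Y_1,\dots,Y_{t-1})$.

For $z\in\{0,1\}^t$, let $n_z$ count the coordinates whose values on $X_1,\dots,X_t$ form the string $z$. Let $p(z)\ge T^{-D}$ be the probability of $z$ under i.i.d. Bernoulli$(1/T)$ bits. By Bayes' rule, the posterior odds of $Y_t=1$ are
$$\frac{n_{y1}/p(y1)}{n_{y0}/p(y0)}.$$

Given $y$, each count $n_z$ is within $1$ of a Binomial$(N-1,p(z))$ variable, and $Np(z)\ge100$. By Chebyshev's inequality, with probability at least $0.9$ both counts lie in their intervals $[Np(z)/2,\,2Np(z)]$. The odds are then between $1/4$ and $4$, so any prediction errs with conditional probability at least $1/5$.

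Each of the first $D$ rounds thus contributes at least $0.18>1/6$ expected mistakes. Averaging over $i$ completes the proof. ∎
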